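\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pme}{\mathbf{m}}
\allowdisplaybreaks

\begin{document}

\title{Synchronization and Control for Multi-Weighted and Directed Networks Beyond the Single-Weight Delay Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can several coupling matrices synchronize a network faster than one? We study this question when every coupling is delayed by at least $\tau$. For linear nodes $\dot z=Az$ and an identity inner matrix, a single weight gives the rate $\sigma$ only if $(\sigma+\alpha)\tau<1$, where $\alpha$ is the spectral abscissa of $A$. We prove that multi-weights remove this limit, even when all weights are positive. For every $A$, $\tau$, $\sigma$ and every strongly connected digraph, the rate $\sigma$ is reached by finitely many layers with suitably designed weights, delays and positive diagonal inner matrices. If the inner matrices must be the identity and the graph is free, all latencies and rates are attainable if and only if $A$ has fewer distinct eigenvalues than the network has nodes. Pinning control allows one more eigenvalue. For nonlinear nodes a limit remains. With identity inner matrices, signed weights and node dimension at least two, some network synchronizes all $L$-Lipschitz node dynamics if and only if $L\tau<\varkappa$. The constant $\varkappa\approx1.418$ is given by the first Dirichlet eigenvalue of the logarithmic Laplacian on an interval. The constructions give no bound on the number or the size of the weights.
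\end{abstract}

\section{Introduction}

The nodes of a real network usually interact through several channels, and these channels transmit at different speeds. Complex networks with multi-weights (CNMWs) describe this by giving each channel its own coupling matrix, and often its own delay \cite{peng}. Directed CNMWs are hard to analyze, since the matrices need not share eigenvectors. Liu \cite{liu} proved their synchronization when the left null vectors of the layers are close, and further sufficient conditions are in \cite{wu}, \cite{xu}. The question behind \cite{liu} is whether multi-weights give faster synchronization than a single weight. Multiple delays and competitive weights are listed there as open directions.

Without delay, one weight already gives any rate, because the coupling strength can be increased. Latency changes this. Strong delayed coupling destroys consensus \cite{murray}, and the equation $\dot x(t)=ax(t)-kx(t-\tau)$ cannot be stabilized by any $k$ when $a\tau\ge1$ \cite{hayes}. So a single weight has a speed limit, and we can ask: \emph{what can be gained by adding layers, none of which is faster than the first?}

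Several delays are known to help in particular systems \cite{atay}, \cite{ahlborn}. For scalar equations, a positive distribution of delays is stable whenever the single delay with the same mean is stable \cite{bernard}, but this criterion stays within $a\tau<1$. Two delays with gains of unrestricted sign can improve the decay rate \cite{fueyo}, and necessary conditions for a given set of delays are in \cite{khar}. Predictors handle any delay \cite{manitius}, but they feed back past control inputs and are not couplings of states alone. Strong and simultaneous stabilization \cite{youla}, \cite{ghosh}, \cite{eremenko} are the closest theories, but they put no sign condition on the controller. To our knowledge, it was not known whether positive weights can overcome an arbitrary latency, even for two scalar nodes. We prove the following.

1. For linear nodes there is no limit. On every strongly connected digraph, positive weights and positive diagonal inner matrices can be designed to give any rate at any latency (Theorem \ref{diag}).

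2. For $N$ linear nodes with identity inner matrices and a free choice of graph, the same is possible exactly when the node matrix has at most $N-1$ distinct eigenvalues. Otherwise a limit holds for all networks, whatever the number of layers and the signs of the weights (Theorem \ref{count}). Under pinning control, $N-1$ becomes $N$ (Theorem \ref{pin}).

3. For the class of all $L$-Lipschitz nodes of dimension at least two, with identity inner matrices and signed weights, the exact latency limit is $\varkappa/L$ (Theorem \ref{lip}).

These results describe the best possible design. They do not assert that an arbitrary extra layer helps, as conjectured in \cite{liu} for networks without delay.

Section \ref{single} gives the model and the single-weight limit. Section \ref{main} treats synchronization and control for linear nodes, Section \ref{non} treats nonlinear nodes, and Section \ref{con} concludes.

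\section{Synchronization for single-weighted network with latency}\label{single}

Consider $N\ge2$ nodes with states $z_i(t)\in\mathbb R^n$ and
\begin{align}\label{model}
\dot z_i(t)=h(z_i(t))+\sum_{m=1}^M\sum_{j=1}^NG^m_{ij}\Gamma^mz_j(t-\tau_m),\qquad i=1,\dots,N.
\end{align}
Each outer matrix $G^m$ is real with zero row sums, and it includes the coupling strength. Thus layer $m$ acts through the differences $z_j(t-\tau_m)-z_i(t-\tau_m)$.

\begin{mydef}
Network (\ref{model}) has \emph{latency} $\tau>0$ if all $\tau_m\ge\tau$. It is \emph{cooperative} if, as in \cite{liu}, each $G^m$ is a strongly connected Metzler matrix and each $\Gamma^m$ is positive diagonal. It \emph{synchronizes with rate} $\sigma\ge0$ if there is $\varepsilon>0$ such that $\|z_i(t)-z_j(t)\|=O(e^{-(\sigma+\varepsilon)t})$ for all $i,j$ and all continuous initial functions. Rate $0$ means exponential synchronization.
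\end{mydef}

Let $h(z)=Az$ with $A$ real, and let $\alpha$ be the largest real part of an eigenvalue of $A$. The errors $z_j-z_N$, $j=1,\dots,d$, where $d=N-1$, obey a linear retarded equation. The rate $\sigma$ is reached if and only if this equation has no characteristic root in $\re s\ge-\sigma$ \cite{hale}. When all $\Gamma^m=I_n$, define
\begin{align}\label{char}
K(s)=\sum_{m=1}^M\big(G^m_{Nl}-G^m_{jl}\big)_{j,l=1}^d\,e^{-s\tau_m},\qquad P(s,a)=\det\big((s-a)I_d+K(s)\big).
\end{align}
Triangularizing $A$ shows that the characteristic roots are the zeros of $P(\cdot,a)$, where $a$ runs over the eigenvalues of $A$. The next result is the network form of the classical limit.

\begin{mythm}\label{one}
Let $h(z)=Az$, $M=1$ and $\Gamma^1=I_n$. If network (\ref{model}) has latency $\tau$ and synchronizes with rate $\sigma$, then $(\sigma+\alpha)\tau<1$.
\end{mythm}

\begin{proof}
Take an eigenvalue $a$ with $\re a=\alpha$. Then $P(s,a)$ has a factor $s-a+\lambda e^{-s\tau_1}$ with $\lambda\in\mathbb C$. With $u=\tau_1(s-a)$, this factor vanishes when $ue^u=-\lambda\tau_1e^{-a\tau_1}$. The principal branch of the Lambert function gives a solution with $\re u\ge-1$ \cite{corless}. Hence $\alpha-1/\tau_1<-\sigma$.
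\end{proof}

\section{Synchronization and control for multi-weighted and directed network}\label{main}

In this section $h(z)=Az$.

\subsection{Some discussions and lemmas}

A hat denotes the Laplace transform. Let $\mathcal K_\tau$ be the set of finite sums $\sum_mk_me^{-s\tau_m}$ with $k_m\ge0$ and $\tau_m\ge\tau$. Two elementary facts will be used repeatedly.

\emph{Shift.} Replacing $s$ by $s-\sigma$ changes $A$ to $A+\sigma I_n$ and multiplies each layer by a positive number. So it suffices to make each construction for $\sigma=0$.

\emph{Robustness.} Let $F$ be a bounded continuous matrix function on a closed right half-plane, with $\det(sI+F(s))\ne0$ there. If $F_l\to F$ uniformly on compact sets, with a common bound, then $F_l$ has the same property for large $l$, because all possible zeros lie in one compact set. Hence the weights may be perturbed slightly. Also, the transform of a finite real measure on $[\tau,\infty)$ may be replaced by a finite sum of exponentials: cut off a tail, and concentrate the mass of each cell of a fine partition at one of its points. For a positive measure, the result is in $\mathcal K_\tau$.

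The idea of the construction is as follows. Multiplying a characteristic function $r$ by $e^{\hat g}$ creates no zeros, and
\begin{align*}
e^{\hat g}r-r=(r\hat g)\big(1+\hat g/2!+\hat g^2/3!+\cdots\big).
\end{align*}
If $\hat g$ and $r\hat g$ are transforms of nonnegative functions supported in $[\tau,\infty)$, this operation only adds positive weights with latency $\tau$. So we first remove the unstable roots using signed weights, and then use such a factor to cover the negative weights.

Let $\Pi=\{\re s\ge-2\}$, and let $\mathcal Q$ be the ring of functions holomorphic near $\Pi$ with polynomial growth on $\Pi$. Write $F^*(s)=\overline{F(\bar s)}$, and call $F$ real if $F^*=F$. For $\theta>0$, let $\mathcal S_\theta$ be the ideal of all $F\in\mathcal Q$ such that, for every $k$,
\begin{align}\label{decay}
|F(s)|\le C_k(1+|s|)^{-k}e^{-\theta\re s},\qquad s\in\Pi.
\end{align}
By Laplace inversion, any $F\in\mathcal Q$ with $F=O(|s|^{-2})$ is the transform of a continuous $f$ which vanishes for $t\le0$ and satisfies
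\begin{align}\label{inv}
|f(t)|\le\frac{e^{xt}}{2\pi}\int_{\mathbb R}|F(x+\ii\omega)|\,d\omega,\qquad x\ge-2.
\end{align}
If $F\in\mathcal S_\theta$, then $f$ vanishes for $t\le\theta$. Given $S>0$, put
\begin{align*}
\Omega=[-1,S]\cup\{\re s\ge S\}.
\end{align*}
We call a sequence $F_\nu$ \emph{null} if $\sup_\Omega(1+|s|)^k|F_\nu(s)|\to0$ for every $k$. Multiplication by an element of $\mathcal Q$ preserves null sequences.

\begin{mylem}\label{remove}
Suppose $P\in\mathcal Q$ has no zeros in $\Omega$ and finitely many in $\re s\ge0$. For every $\theta>0$ there is a null sequence $D_\nu\in\mathcal S_\theta$ such that $P+D_\nu$ has no zeros in $\re s\ge0$. If $P$ is real, $D_\nu$ can be taken real.
\end{mylem}

\begin{proof}
List the zeros in $\re s\ge0$, with multiplicity, as $s_l$. They are nonreal and $\re s_l<S$. Choose $\eta>0$ with $\eta|\im s_l|<\pi$ for all $l$. The function $\zeta(s)=e^{-\eta(s-S)}$ maps $\Omega$ into
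\begin{align*}
Y=\{|\zeta|\le1\}\cup[1,e^{\eta(S+1)}],
\end{align*}
and $\zeta(s_l)\notin Y$. The complement of $Y\cup\{\zeta(s_l)\}$ is connected. By Runge's theorem there is a polynomial $q_l$ with $q_l(\zeta(s_l))=1$ and $|q_l|\le1/2$ on $Y$. Choose complex $\phi_l\in C_c^\infty(\theta,\infty)$ with $\hat\phi_l(s_l)=1$, and define
\begin{align*}
H_\nu(s)=\sum_l\frac{\hat\phi_l(s)\,q_l(\zeta(s))^\nu}{s-s_l},\qquad Z_\nu(s)=\exp\int_s^{+\infty}H_\nu(u)\,du.
\end{align*}
The residue of $H_\nu$ at $s_l$ is the multiplicity of this zero. Hence $Z_\nu$ is single-valued, meromorphic and zero-free, and its poles cancel exactly the zeros $s_l$ of $P$. Put $D_\nu=P(Z_\nu-1)$.

Now $\hat\phi_l\in\mathcal S_\theta$, and $q_l(\zeta(s))$ is bounded on $\Pi$. Integration along horizontal rays gives (\ref{decay}) for $Z_\nu-1$ when $|s|$ is large, so $D_\nu\in\mathcal S_\theta$. A horizontal ray to $+\infty$ which starts in $\Omega$ stays in $\Omega$, and there $|q_l(\zeta)^\nu|\le2^{-\nu}$. So $D_\nu$ is null. If $P$ is real, use $(H_\nu+H_\nu^*)/2$, which has the same poles and residues.
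\end{proof}

The next lemma is the main tool. It builds on Poincar\'e's observation that a polynomial which is positive on $[0,\infty)$ has a multiple with nonnegative coefficients \cite{poincare}; see \cite{diamond} for convolutions. The kernel $g_p$ below is a variant of the Post--Widder kernel. In our setting the multiplier must also be zero-free and respect the latency, and positivity is known only on a bounded interval.

\begin{mylem}\label{mult}
Let $r_1,\dots,r_d\in\mathcal Q$ be real, and positive on $[-1,S]$. Let $\theta>0$, let $(E_{j,\nu})_\nu$ be real null sequences in $\mathcal S_{\theta+1}$, and let $\beta$ be continuous and positive on $[\theta,\infty)$. Then there are $\nu$ and $g\in L^1(0,\infty)$, $g\ge0$, such that for every $j$ the function
\begin{align}\label{incr}
e^{\hat g}(r_j+E_{j,\nu})-r_j,\qquad \re s\ge0,
\end{align}
is the transform of a real integrable function which is supported in $[\theta,\infty)$ and is at least $-\beta$ there.
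\end{mylem}

\begin{proof}
\emph{Step 1: the kernel.} Choose $c,\delta>0$ with $r_j\ge4c$ on $[-1,S+2\delta]$. After discarding finitely many $\nu$, we have $r_{j,\nu}:=r_j+E_{j,\nu}\ge3c$ there. Fix $k$ such that all $r_j/(s+3)^k$ are $O(|s|^{-2})$ on $\Pi$. By (\ref{inv}), $r_{j,\nu}=(s+3)^k\hat f_{j,\nu}$ with $f_{j,\nu}$ real and
\begin{align}\label{fb}
|f_{j,\nu}(u)|\le C_0e^{Su},\qquad |f_{j,\nu}(u)|\le C(\nu)e^{-2u},
\end{align}
where $C_0$ does not depend on $\nu$. Write $r_{j,\nu}*g$ for $f_{j,\nu}*(\partial_t+3)^kg$. For the smooth functions $g$ used below, its transform is $r_{j,\nu}\hat g$.

Let $\phi$ be smooth and nondecreasing, equal to $0$ for $t\le\theta$ and to $1$ for $t\ge\theta+1$. With $b=S+2\delta+1$ and $p\ge1$, put
\begin{align*}
\psi(t)=bp\log(1+t/p)-t,\qquad g_p=\phi e^{\psi}.
\end{align*}
On $t\ge0$, $\psi'$ decreases from $S+2\delta$ to $-1$, and each higher derivative of $\psi$ is $O(1/p)$. All derivatives of $g_p$ are integrable.

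\emph{Step 2: a lower bound.} We show that there are $T>\theta+1$ and $C_1$, independent of $\nu$ and $p$, such that
\begin{align}\label{low}
r_{j,\nu}*g_p\ge cg_p-C_1\one_{[\theta,T]}\qquad\text{for all }j\text{ and all }p\ge p(\nu).
\end{align}
For $t\ge\theta+1$ let $x=\psi'(t)$ and $J(u)=((\partial_t+3)^kg_p)(t-u)/g_p(t)$. Concavity of $\psi$ gives $|J(u)|\le Ce^{-xu}$ for all $u\ge0$. For $0\le u\le t-\theta-1$, Taylor's formula gives
\begin{align*}
J(u)=\big((x+3)^k+O((1+u)/p)\big)e^{-xu+O(u^2/p)},
\end{align*}
and so $|J(u)-(x+3)^ke^{-xu}|\le Ce^{u}\min\{1,(1+u)^2/p\}$. Integrating against $f_{j,\nu}$ and using the second bound in (\ref{fb}), we get
\begin{align}\label{err}
\left|\frac{(r_{j,\nu}*g_p)(t)}{g_p(t)}-r_{j,\nu}(x)\right|\le\frac{C_2C(\nu)}{p}+C_2\int_{t-\theta-1}^\infty|f_{j,\nu}(u)|e^{-xu}\,du,
\end{align}
with $C_2$ independent of $\nu,p,t$. Choose $T>\theta+1$ so that $C_2C_0\delta^{-1}e^{-\delta(T-\theta-1)}\le c$, and let $t\ge T$.

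If $x\ge S+\delta$, the last term of (\ref{err}) is at most $c$ by the first bound in (\ref{fb}). If $x<S+\delta$, then $t>p\delta/b$, and this term is at most $C_2C(\nu)e^{\theta+1-p\delta/b}$. In both cases the right side of (\ref{err}) is at most $2c$ for $p\ge p(\nu)$. This proves (\ref{low}) for $t\ge T$. On $[\theta,T]$, both $g_p$ and $r_{j,\nu}*g_p$ are bounded independently of $\nu$ and $p$, by the first bound in (\ref{fb}). For $t<\theta$ both vanish. So (\ref{low}) holds.

\emph{Step 3: the parameters.} First choose $\varepsilon>0$ with
\begin{align*}
\varepsilon C_1\le\min_{[\theta,T]}\beta,\qquad \varepsilon C_1e^T\le c.
\end{align*}
Let $e_{j,\nu}$ be the inverse transform of $E_{j,\nu}$. It is supported in $[\theta+1,\infty)$. By (\ref{inv}), we can next fix $\nu$ with $|e_{j,\nu}(t)|\le c\varepsilon e^{St}/4$ for all $j$. For this $\nu$ we also have $e_{j,\nu}(t)=O(e^{-2t})$. On $[\theta+1,\infty)$, we have $g_p(t)\ge e^{-t}$ for all $p$, and $g_p(t)\to e^{(S+2\delta)t}$ locally uniformly as $p\to\infty$. So we can finally fix $p\ge p(\nu)$ such that $g=\varepsilon g_p$ satisfies
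\begin{align}\label{dom}
|e_{j,\nu}|\le cg/2.
\end{align}

\emph{Step 4: the exponential.} Let $v=\varepsilon C_1\one_{[\theta,T]}$. Since $e^tg(t)$ is nondecreasing, $v*g\le\varepsilon C_1e^Tg\le cg$. By (\ref{low}), the inverse transform of $(e^{\hat g}-1)r_{j,\nu}$ satisfies
\begin{align*}
\sum_{l\ge0}\frac{(r_{j,\nu}*g)*g^{*l}}{(l+1)!}
&\ge\sum_{l\ge0}\frac{cg^{*(l+1)}-v*g^{*l}}{(l+1)!}\\
&\ge-v+c\sum_{l\ge0}\Big(\frac1{(l+1)!}-\frac1{(l+2)!}\Big)g^{*(l+1)}\ \ge\ -v+\frac c2g.
\end{align*}
All these series converge in $L^1$. Adding $e_{j,\nu}$ and using (\ref{dom}), the inverse transform of (\ref{incr}) is at least $-v$, and $v\le\beta$ on $[\theta,\infty)$.
\end{proof}

Both constructions below start from the same kernel. Let $\beta_0(t)=e^{-3t}$ for $t\ge\tau$ and $\beta_0(t)=0$ otherwise. For an integer $n_0\ge2$, put
\begin{align*}
\kappa(s)=\hat\beta_0(s)+\sum_{l=1}^{n_0-1}\Big(1-\frac l{n_0}\Big)e^{-l\tau(s-S)}.
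\end{align*}
This function is real and bounded on $\Pi$. Since the Fej\'er kernel is nonnegative, the sum has real part at least $-1/2$ on $\re s\ge S$. Therefore
\begin{align}\label{fejer}
\re\kappa\ge-1\ \text{ on }\re s\ge S,\qquad \kappa\ge(n_0-1)/2\ \text{ on }[-1,S].
\end{align}

\subsection{Synchronization with diagonal inner matrices}

\begin{mylem}\label{scalar}
Let $\tau>0$ and $\sigma\ge0$. Let $R$ be real, holomorphic near $\{\re s\ge-\sigma-2\}$ and bounded on this half-plane. Then there is $K\in\mathcal K_\tau$ such that $s+R(s)+K(s)\ne0$ for $\re s\ge-\sigma$.
\end{mylem}

\begin{proof}
By the shift, assume $\sigma=0$. Take $S=\sup_\Pi|R|+2$ and $(n_0-1)/2\ge S$. By (\ref{fejer}), $r=s+R+\kappa$ has positive real part on $\Omega$. It has finitely many zeros in $\re s\ge0$, since $r-s$ is bounded. Lemma \ref{remove} gives real $D_\nu\in\mathcal S_{\tau+1}$. Apply Lemma \ref{mult} with $d=1$, $\theta=\tau$, $E_{1,\nu}=D_\nu$ and $\beta=\beta_0$. The function $e^{\hat g}(r+D_\nu)$ has no zeros in $\re s\ge0$. It equals $s+R+K$, where $K$ is the sum of $\kappa$ and (\ref{incr}). So $K$ is the transform of a finite positive measure on $[\tau,\infty)$, and by robustness it can be replaced by an element of $\mathcal K_\tau$.
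\end{proof}

\begin{mythm}\label{diag}
For every $A\in\mathbb R^{n\times n}$, every strongly connected digraph on $N$ nodes, every $\tau>0$ and every $\sigma\ge0$, there is a cooperative network (\ref{model}) with latency $\tau$, each of whose layers has this digraph, which synchronizes with rate $\sigma$.
\end{mythm}

\begin{proof}
We choose $K_1,\dots,K_n\in\mathcal K_\tau$ one at a time. Let $\Delta_k(s)$ be the leading $k\times k$ block of
\begin{align*}
\Delta_n(s)=sI_n-A+\mathrm{diag}(K_1(s),\dots,K_n(s)),
\end{align*}
and let $\sigma_k=\sigma+2(n-k)$. Suppose $\det\Delta_{k-1}\ne0$ on $\re s\ge-\sigma_{k-1}$, where $\det\Delta_0=1$. Then $\Delta_{k-1}^{-1}$ is bounded there, and the Schur complement formula gives
\begin{align*}
\det\Delta_k=(s+R_k+K_k)\det\Delta_{k-1}.
\end{align*}
Here $R_k$ does not depend on $K_k$, and it is real, holomorphic and bounded on $\re s\ge-\sigma_k-2$. Lemma \ref{scalar} gives $K_k$ with $\det\Delta_k\ne0$ on $\re s\ge-\sigma_k$. After $n$ steps, $\det\Delta_n\ne0$ on $\re s\ge-\sigma$.

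Write $\mathrm{diag}(K_1,\dots,K_n)=\sum_m\Gamma^me^{-s\tau_m}$ with $\Gamma^m$ nonnegative diagonal. As in \cite{motter}, take a spanning tree of the digraph rooted at node $1$. Let every $G^m$ be the matrix in which each other node receives from its parent with weight $1$. When the errors $z_j-z_1$ are ordered by depth, their characteristic matrix is block triangular with diagonal blocks $\Delta_n$. Hence the rate $\sigma$ is reached. Finally, add a small positive weight to every arc of the digraph and to every diagonal entry of $\Gamma^m$, and use robustness.
\end{proof}

{\bf Example 1:} Take two scalar nodes with $h(z)=z$ and latency $100$. By Theorem \ref{one}, no single weight synchronizes them exponentially. By Theorem \ref{diag}, finitely many positive weights, all with delays at least $100$, synchronize them with any prescribed rate.

\subsection{Synchronization with identity inner matrices}

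When all $\Gamma^m=I_n$, one matrix $K(s)$ has to serve all eigenvalues of $A$. The next two lemmas show that a matrix of size $d$ can serve $d$ distinct eigenvalues without limit, and no more.

\begin{mylem}\label{star}
Let $\{a_1,\dots,a_d\}$ be a set of $d$ complex numbers closed under conjugation, and let $\tau>0$. Put $b_j=j-1$, $B=\mathrm{diag}(b_1,\dots,b_d)$ and $\one=(1,\dots,1)^T$. There are $w,K_1,\dots,K_d\in\mathcal K_\tau$ such that, for
\begin{align}\label{arrow}
K(s)=w(s)B+\one\,(K_1(s),\dots,K_d(s)),
\end{align}
the functions $P(s,a_i)=\det((s-a_i)I_d+K(s))$ have no zeros in $\re s\ge0$.
\end{mylem}

\begin{proof}
\emph{Step 1: interpolation.} Take $w=We^{-s\tau}$ with $W>0$. Then
\begin{align*}
P(s,a)=\prod_l(s-a+b_lw)+\sum_jK_j\prod_{l\ne j}(s-a+b_lw).
\end{align*}
As a polynomial in $a$, this has the same degree and leading coefficient as $Q(a)=\prod_i(a_i-a)$. Hence $P(s,a)=Q(a)+\sum_i\ell_i(a)P(s,a_i)$, where $\ell_i$ are the Lagrange polynomials of $a_1,\dots,a_d$. Let $\pi_j=W^{d-1}\prod_{l\ne j}(b_l-b_j)$. Evaluation at $a=s+b_jw$ gives
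\begin{align}\label{lagr}
e^{-(d-1)\tau s}K_j=\frac{Q(s+b_jw)}{\pi_j}+\sum_iV_{ji}P(s,a_i),\qquad V_{ji}=\frac{\ell_i(s+b_jw)}{\pi_j}\in\mathcal Q.
\end{align}
Conversely, the $d$ points $s+b_jw$ are distinct for every $s$. So the values $P(s,a_i)$ can be prescribed freely, and (\ref{lagr}) gives the $K_j$ which produce them.

\emph{Step 2: a starting network.} Let $R=\max_i|a_i|$, and let $\lambda>0$ be the smallest eigenvalue of $B+\one\one^T$. Choose $W$, then $S$, then $n_0$, such that
\begin{align*}
\lambda We^{-R\tau}>R+1,\qquad S>R+2d,\qquad We^{-S\tau}\le1,\qquad \lambda(n_0-1)/2>R+1.
\end{align*}
Let $P_i(s)$ denote $P(s,a_i)$ for $K_1=\dots=K_d=\kappa$. The Hermitian part of $(s-a_i)I_d+K(s)$ is then
\begin{align*}
\re(s-a_i)I_d+(\re w)B+(\re\kappa)\one\one^T.
\end{align*}
We check with (\ref{fejer}) that it is positive definite on $\Omega$. For $\re s\ge S$ it is at least $(S-R-2d)I_d$. For $s\in(R,S]$ it is at least $(s-R)I_d$. For $s\in[-1,R]$ it is at least $(\lambda\min\{w,\kappa\}-R-1)I_d$. So $P_i$ has no zeros in $\Omega$. It has finitely many in $\re s\ge0$, since $P_i(s)\sim s^d$ there.

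By (\ref{lagr}),
\begin{align*}
r_j:=\sum_iV_{ji}P_i=e^{-(d-1)\tau s}\kappa-Q(s+b_jw)/\pi_j.
\end{align*}
The last term does not depend on $n_0$. After increasing $n_0$, every $r_j$ is positive on $[-1,S]$.

\emph{Step 3: correction.} Lemma \ref{remove} gives null sequences $D_{i,\nu}\in\mathcal S_{d\tau+1}$ such that $P_i+D_{i,\nu}$ has no zeros in $\re s\ge0$. If $a_{i'}=\bar a_i$, then $P_{i'}=P_i^*$, and we take $D_{i',\nu}=D_{i,\nu}^*$. Then $E_{j,\nu}=\sum_iV_{ji}D_{i,\nu}$ is real and null. Apply Lemma \ref{mult} with $\theta=d\tau$ and $\beta(t)=\beta_0(t-(d-1)\tau)$, and prescribe the zero-free functions
\begin{align*}
P(s,a_i)=e^{\hat g}(P_i+D_{i,\nu}),\qquad \re s\ge0.
\end{align*}
By (\ref{lagr}), they are produced by
\begin{align*}
K_j=\kappa+e^{(d-1)\tau s}\big[e^{\hat g}(r_j+E_{j,\nu})-r_j\big].
\end{align*}
The second term is the transform of an integrable function supported in $[\tau,\infty)$ and at least $-\beta_0$. So $K_j$ is the transform of a finite positive measure on $[\tau,\infty)$. Robustness completes the proof.
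\end{proof}

For the converse we adapt the Wronskian argument of Cartan's second main theorem \cite{cartan} to half-planes. The base point is chosen from the network itself, which makes the constants independent of the weights.

\begin{mylem}\label{obst}
Let $a_1,\dots,a_{d+1}$ be distinct complex numbers, with $\re a_1$ maximal. Let $K(s)=\sum_mK^me^{-s\tau_m}$ be a finite sum with $K^m\in\mathbb C^{d\times d}$ and $\tau_m\ge\tau$. Suppose $\rho>0$ and all $f_i(s)=\det((s-a_i)I_d+K(s))$ are zero-free in $\re s\ge\re a_1-\rho$. Then
\begin{align}\label{limit}
\rho\tau\le C\log(2+\rho+1/\rho),
\end{align}
where $C$ depends only on $a_1,\dots,a_{d+1}$.
\end{mylem}

\begin{proof}
Translating $s$, assume $a_1=0$, so that $\re a_i\le0$. Below, $C$ denotes various constants depending only on the $a_i$.

\emph{Step 1: the base point.} The determinant is a polynomial in $a$ of degree $d$ with leading coefficient $(-1)^d$. Its $d$-th divided difference gives
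\begin{align}\label{borel}
\sum_{i=1}^{d+1}c_if_i=f_0:=1,\qquad c_i=(-1)^d\prod_{l\ne i}(a_i-a_l)^{-1}\ne0.
\end{align}
The $d+1$ functions $(s-a_i)^d$ form a basis of the polynomials of degree at most $d$, so their Wronskian is a nonzero constant. Let $U$ be the Wronskian of $f_1,\dots,f_{d+1}$ divided by this constant. Put
\begin{align*}
v_0=U-1,\qquad v_i=f_i-(s-a_i)^d\quad(i\ge1).
\end{align*}
Each $v_i$ is a finite sum of polynomials times exponentials $e^{-st}$ with $t\ge\tau$. Hence there is a smallest real $y\ge\rho$ such that
\begin{align}\label{base}
|v_0(y)|\le\tfrac12,\qquad |v_i(y)|\le\tfrac12|y-a_i|^d\quad(i\ge1).
\end{align}
Let $\Lambda=\log(2+y+1/\rho)$. Since $\rho\le|y-a_i|\le y+C$, we have $\big|\log|f_i(y)|\big|\le C\Lambda$.

For $-\rho\le x\le-\rho/4$, define the Poisson mean and the growth function
\begin{align*}
\pme_x[F]=\frac1\pi\int_{\mathbb R}\frac{(y-x)F(x+\ii\omega)}{(y-x)^2+\omega^2}\,d\omega,\qquad T(x)=\pme_x\Big[\log\max_{0\le i\le d+1}|f_i|\Big].
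\end{align*}
The function $T$ is nonnegative and bounded. Every holomorphic $F$ of polynomial growth on $\re s\ge x$ satisfies $\log|F(y)|\le\pme_x[\log|F|]$. We apply this to $f_i$, $1/f_i$, $U$ and $e^{\tau(s-x)}v_i$, and obtain
\begin{align}
&\pme_x[\log|f_i|]=\log|f_i(y)|,\qquad \pme_x[\log|U|]\ge-\log2,\label{p1}\\
&\log|v_i(y)|\le\pme_x[\log^+|v_i|]-\tau(y-x).\label{p2}
\end{align}
In particular,
\begin{align}\label{p3}
\pme_x\big[\,\big|\log|f_i|\big|\,\big]\le2T(x)+C\Lambda.
\end{align}

\emph{Step 2: logarithmic derivatives.} Let $-\rho\le x'<x\le-\rho/4$, $s=x+\ii\omega$ and $1\le k\le d$. Differentiating the Poisson formula on $\re s>x'$ gives
\begin{align*}
(\log f_i)^{(k)}(s)=\frac{(-1)^kk!}{\pi}\int_{\mathbb R}\frac{\log|f_i(x'+\ii u)|}{(s-x'-\ii u)^{k+1}}\,du.
\end{align*}
We have $\rho\le y-x'\le2y$ and
\begin{align*}
\frac{(y-x')^2+u^2}{|s-x'-\ii u|^2}\le2+\frac{4y^2+2\omega^2}{(x-x')^2}.
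\end{align*}
With (\ref{p3}), these yield
\begin{align*}
|(\log f_i)^{(k)}(s)|\le e^{C\Lambda}(1+T(x'))(1+\omega^2)\big(1+(x-x')^{-1}\big)^{k+1}.
\end{align*}
Now $f_i^{(k)}/f_i$ is a fixed polynomial in these derivatives, and $\pme_x[\log(1+\omega^2)]=2\log(1+y-x)\le C\Lambda$. So $X=\prod_{i=1}^{d+1}\prod_{k=1}^d\max\{1,|f_i^{(k)}/f_i|\}$ satisfies
\begin{align}\label{ld}
\pme_x[\log X]\le C\Big(\log^+T(x')+\log^+\frac1{x-x'}+\Lambda\Big).
\end{align}

\emph{Step 3: a bound on $T$.} By (\ref{borel}), the Wronskian of any $d+1$ of the functions $f_0,\dots,f_{d+1}$ is a nonzero constant multiple of $U$. Expanding it gives $|U|\le CX\prod_{i\ne l}|f_i|$ for each $l=0,\dots,d+1$. Therefore
\begin{align*}
|U|\max_l|f_l|\le CX\prod_i|f_i|.
\end{align*}
Take logarithms and Poisson means. By (\ref{p1}), (\ref{ld}) and $\log^+T=o(T)$,
\begin{align}\label{rec}
T(x)\le\tfrac12T(x')+C\Big(\log^+\frac1{x-x'}+\Lambda\Big).
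\end{align}
For $x_l=-\rho+2^{-l-1}\rho$, this gives $T(x_l)\le T(x_{l+1})/2+C(\Lambda+l)$. Since $T$ is bounded, iteration gives $T(-\rho/2)\le C\Lambda$. Now use (\ref{p3}), (\ref{ld}) and (\ref{rec}) with $x=-\rho/4$ and $x'=-\rho/2$. We obtain
\begin{align}\label{fin}
\pme_{-\rho/4}[\log^+|v_i|]\le C\Lambda\quad(0\le i\le d+1),\qquad \pme_{-\rho/4}\big[\,\big|\log|f_1|\big|\,\big]\le C\Lambda.
\end{align}

\emph{Step 4: conclusion.} If $y>\rho$, one of the inequalities (\ref{base}) is an equality, so $\log|v_i(y)|\ge-C\Lambda$ for some $i$. By (\ref{p2}) and (\ref{fin}), $\tau\le C\log(2+y+1/\rho)/y$. The right side decreases in $y$, which gives (\ref{limit}).

If $y=\rho$, the Poisson kernel of the line $\re s=-\rho/4$ at the point $0$ is at most five times the kernel at $y$. The identity in (\ref{p1}) and the inequality (\ref{p2}) also hold with base point $0$. Since $v_1(0)=f_1(0)$, (\ref{fin}) gives
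\begin{align*}
-5C\Lambda\le\log|f_1(0)|=\log|v_1(0)|\le5C\Lambda-\tau\rho/4,
\end{align*}
and (\ref{limit}) follows again.
\end{proof}

\begin{mythm}\label{count}
Let all $\Gamma^m=I_n$, and let $A$ have $q$ distinct complex eigenvalues.

(i) If $q\le N-1$, then for all $\tau>0$ and $\sigma\ge0$ there is a cooperative network (\ref{model}) with latency $\tau$ which synchronizes with rate $\sigma$.

(ii) If $q\ge N$, every network (\ref{model}) with latency $\tau$ which synchronizes with a rate $\sigma>-\alpha$ satisfies (\ref{limit}) with $\rho=\sigma+\alpha$. The constant $C$ depends only on $A$. The number of layers and the signs of the weights are arbitrary.
\end{mythm}

\begin{proof}
(i) By the shift, assume $\sigma=0$. Add real numbers to the spectrum of $A$ until it has $d=N-1$ elements, and apply Lemma \ref{star}. For $j\le d$, let node $j$ receive from node $N$ through $b_jw$, and let node $N$ receive from node $j$ through $K_j$. Collecting the terms with equal delays gives Metzler matrices $G^m$ with zero row sums, for which $K(s)$ in (\ref{char}) equals (\ref{arrow}). Adding $\varepsilon(\one\one^T-NI_N)$ to each $G^m$ makes it strongly connected, and preserves synchronization for small $\varepsilon>0$.

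(ii) Apply Lemma \ref{obst} to $N$ distinct eigenvalues of $A$, one of which has real part $\alpha$.
\end{proof}

In case (ii), the attainable rates are bounded for each $\tau$. If also $\alpha>0$, exponential synchronization is impossible for large $\tau$.

\begin{myrem}
Suppose the $G^m$ commute. Then $K(s)$ is triangular in a constant basis, and Lemma \ref{obst} applies with $d=1$ to a diagonal entry. So (\ref{limit}) holds as soon as $q\ge2$, however large $N$ is. For $q\ge2$, the unlimited acceleration in (i) therefore needs layers which do not commute.
\end{myrem}

{\bf Example 2:} Let $A=\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$, with eigenvalues $1\pm\ii$, and let all $\Gamma^m=I_2$. Beyond some latency, no choice of weights synchronizes two such oscillators exponentially. Three of them can be synchronized by positive weights at every latency and every rate.

\subsection{Control by pinning one node}

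Let the target satisfy $\dot z(t)=Az(t)$. We add to the equation of node $1$ the delayed version of the controller in \cite{liu},
\begin{align}\label{ctrl}
-\sum_{m=1}^Mp^m\Gamma^m\big(z_1(t-\tau_m)-z(t-\tau_m)\big),\qquad p^m>0.
\end{align}
The rate now refers to the errors $z_i-z$.

\begin{mythm}\label{pin}
For network (\ref{model}) under control (\ref{ctrl}), with the gains $p^m$ included in the design, Theorem \ref{diag} remains true. Theorem \ref{count} remains true with the conditions $q\le N$ in (i) and $q\ge N+1$ in (ii).
\end{mythm}

\begin{proof}
In the proof of Theorem \ref{diag}, take all $p^m=1$. The target then acts as the parent of node $1$, and the diagonal blocks are again $\Delta_n$.

For (i), apply Lemma \ref{star} with $d=N$. Let node $1$ receive from the target through $K_1$ and from node $j\ge2$ through $K_j$. Let node $j\ge2$ receive from node $1$ through $b_jw$. Since $b_1=0$, the errors $z-z_1,z_2-z_1,\dots,z_N-z_1$ have the coupling matrix (\ref{arrow}). A small perturbation makes all $G^m$ strongly connected and all $p^m$ positive. For (ii), the error system has a coupling matrix of size $d=N$, and Lemma \ref{obst} applies.
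\end{proof}

\begin{myrem}
Let $h$ be any $C^1$ vector field, for example the Lorenz system. By the principle of linearized stability \cite{hale}, Theorem \ref{pin} gives local exponential pinning to any chosen equilibrium of $h$ at any latency, using diagonal inner matrices.
\end{myrem}

\section{Synchronization for multi-weighted network with nonlinear nodes}\label{non}

We now ask: \emph{at which latencies can one network synchronize a whole class of node dynamics?} In this section $n\ge2$, all $\Gamma^m=I_n$, and the weights may have either sign. For $a\in\mathbb C$, let $h_a$ be the linear map which multiplies $\mathbb R^2=\mathbb C$ by $a$ and is zero on the other coordinates.

\begin{myrem}
For the class $(x-y)^T(h(x)-h(y))\le L_h\|x-y\|^2$, $L_h>0$, used in \cite{liu}, no positive latency is admissible. This class contains $h_a$ whenever $\re a\le L_h$. Exponential synchronization would force every eigenvalue of $\ii\omega I_d+K(\ii\omega)$ to have real part above $L_h$, for all real $\omega$. But $\operatorname{tr}K(\ii\omega)$ has mean zero in $\omega$. We therefore consider the class $\|h(x)-h(y)\|\le L\|x-y\|$, with the Euclidean norm.
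\end{myrem}

\begin{mydef}
The latency constant $\varkappa$ is given by
\begin{align}\label{kappa}
\log\varkappa=\inf\Big\{\frac1{2\pi}\int_{\mathbb R}\log|\omega|\,|\hat\phi(\ii\omega)|^2\,d\omega:\ \phi\in C_c^\infty(0,1),\ \|\phi\|_2=1\Big\}.
\end{align}
\end{mydef}

Real and complex $\phi$ give the same infimum, since the weight is even. On an interval of length $\theta$, the infimum is $\log(\varkappa/\theta)$ by scaling. In (\ref{kappa}), $|\hat\phi(\ii\omega)|^2$ is at most $1$ and has integral $2\pi$. Hence $\log\varkappa\ge\frac1{2\pi}\int_{-\pi}^\pi\log|\omega|\,d\omega$, that is, $\varkappa\ge\pi/e>1$.

The number $2\log\varkappa$ is the first Dirichlet eigenvalue of the logarithmic Laplacian on $(0,1)$ \cite{chen}. The computation in \cite[Proposition 1.3]{fem} gives $\varkappa\approx1.418$. This numerical value is not used in the proofs.

\begin{mylem}\label{bode}
Let $\chi$ be entire and zero-free in $\re s\ge0$, with $\chi(s)=s^d\big(1+O(e^{-\theta\re s}/|s|)\big)$ for large $|s|$ in this half-plane. If $\phi$ is smooth and supported in an interval of length $\theta$, then
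\begin{align*}
\int_{\mathbb R}\log|\chi(\ii\omega)|\,|\hat\phi(\ii\omega)|^2\,d\omega=d\int_{\mathbb R}\log|\omega|\,|\hat\phi(\ii\omega)|^2\,d\omega.
\end{align*}
\end{mylem}

\begin{proof}
In the right half-plane, $F=\log(\chi/s^d)$ has a branch which is $O(e^{-\theta\re s}/|s|)$ at infinity. Its singularity at $0$ is logarithmic. The entire function $\Phi(s)=\hat\phi(s)\overline{\hat\phi(-\bar s)}$ is $O(|s|^{-2}e^{\theta\re s})$ in this half-plane, and equals $|\hat\phi|^2$ on the imaginary axis. Cauchy's theorem gives $\int F(\ii\omega)\Phi(\ii\omega)\,d\omega=0$. Take real parts.
\end{proof}

\begin{mythm}\label{lip}
Let $N,n\ge2$ and $L,\tau>0$. There is a network (\ref{model}) with latency $\tau$, identity inner matrices and real weights which synchronizes exponentially for every $L$-Lipschitz $h$ if and only if $L\tau<\varkappa$.
\end{mythm}

\begin{proof}
\emph{Necessity.} The class contains $h_a$ for all $|a|\le L$. So for $\re s\ge0$, all eigenvalues of $sI_d+K(s)$ have modulus above $L$. Thus $\chi(s)=P(s,0)$ is zero-free there, and $|\chi(\ii\omega)|>L^d$. Since $|\chi(\ii\omega)|\to\infty$, we have $|\chi(\ii\omega)|\ge L_1^d$ for some $L_1>L$. Lemma \ref{bode} with $\theta=\tau$ gives $\log L_1\le\log(\varkappa/\tau)$.

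\emph{Sufficiency, Step 1: separation.} Choose $\tau'>\tau$ with $L\tau'<\varkappa$. Lemma \ref{scalar} gives $K_0\in\mathcal K_{\tau'}$ such that $\chi_0=s+K_0$ is zero-free in $\re s\ge0$. Let $\mu(\omega)=\log|\chi_0(\ii\omega)/L|$. We claim that some real $V\in C_c^\infty(\tau,\infty)$ satisfies
\begin{align}\label{sep}
\mu(\omega)+\re\hat V(\ii\omega)>0\qquad\text{for all }\omega\in\mathbb R.
\end{align}

Suppose not, and let $\varpi(\omega)=\log(e+|\omega|)$. The even functions $(\mu+\re\hat V)/\varpi$ form an affine subspace of $C([0,\infty])$, and all have the value $1$ at $\infty$. This subspace misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, some probability measure on $[0,\infty]$ annihilates every $\re\hat V/\varpi$ and gives $\mu/\varpi$ a nonpositive integral. It cannot be concentrated at $\infty$. Remove its mass at $\infty$, divide by $\varpi$ and symmetrize. We get a nonzero even positive measure $\xi$ on $\mathbb R$ with
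\begin{align*}
\int\varpi\,d\xi<\infty,\qquad\int\mu\,d\xi\le0,\qquad\int e^{\ii\omega t}\,d\xi(\omega)=0\quad\text{for }|t|\ge\tau.
\end{align*}

The Boas--Kac theorem \cite{boas} states that a continuous positive definite function vanishing for $|t|\ge\tau$ is the autocorrelation of some $\phi\in L^2$ supported in an interval of length $\tau$. Hence $d\xi=|\hat\phi(\ii\omega)|^2d\omega/2\pi$ with $\phi\ne0$. Let $\phi_\varepsilon$ be the convolution of $\phi$ with a smooth probability density on $(0,\varepsilon)$, where $\varepsilon<\tau'-\tau$. Lemma \ref{bode} with $\theta=\tau'$ gives
\begin{align*}
\frac1{2\pi}\int\mu(\omega)|\hat\phi_\varepsilon(\ii\omega)|^2\,d\omega\ge\|\phi_\varepsilon\|_2^2\log\frac{\varkappa}{L\tau'}.
\end{align*}
On the imaginary axis $|\hat\phi_\varepsilon|\le|\hat\phi|$, and $|\mu|\le C\varpi$. Dominated convergence as $\varepsilon\to0$ gives $\int\mu\,d\xi>0$. This contradiction proves (\ref{sep}).

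\emph{Step 2: the weights.} The function $\chi=\chi_0e^{\hat V}$ is zero-free in $\re s\ge0$. By (\ref{sep}) and the maximum principle for $1/\chi$, we have $|\chi|>L$ there. Moreover, $\chi-s=K_0+\chi_0(e^{\hat V}-1)$ is the transform of a finite real measure on $[\tau,\infty)$, since $s\hat V$ is the transform of $V'$. Discretizing this measure as before preserves $|\chi|>L$, because this inequality can fail only in a fixed compact set. So we may assume
\begin{align*}
\chi(s)=s+\sum_{m=1}^Mk_me^{-s\tau_m},\qquad k_m\in\mathbb R,\quad\tau_m\ge\tau.
\end{align*}
By continuity and growth at infinity, there are $\varepsilon>0$ and $L_1>L$ with $|\chi|\ge L_1$ on $\re s\ge-2\varepsilon$. Take $G^m=k_m(\one\one^T/N-I_N)$.

\emph{Step 3: global synchronization.} Each difference $x=z_i-z_j$ satisfies
\begin{align*}
\dot x(t)=u(t)-\sum_mk_mx(t-\tau_m),\qquad u=h(z_i)-h(z_j),\qquad \|u(t)\|\le L\|x(t)\|.
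\end{align*}
Thus $x=x_0+\Psi*u$, where $x_0$ solves the homogeneous equation and $\hat\Psi=1/\chi$. Both $x_0$ and $\Psi$ are $O(e^{-2\varepsilon t})$. Let $\|x\|_T$ be the norm of $e^{\varepsilon t}x(t)$ in $L^2(0,T)$. Causality and Plancherel's theorem give
\begin{align*}
\|x\|_T\le C+(L/L_1)\|x\|_T,
\end{align*}
with $C$ independent of $T$. Hence $e^{\varepsilon t}x(t)$ is in $L^2(0,\infty)$. By the equation, so is its derivative. It is therefore bounded, which proves exponential synchronization.
\end{proof}

\begin{myrem}
Theorem \ref{one} with $h(z)=Lz$ shows that a single weight needs $L\tau<1$. Since $\varkappa>1$, multi-weights are strictly better for the Lipschitz class too. The limit $\varkappa/L$ does not depend on $N$, and symmetric all-to-all layers reach every latency below it.
\end{myrem}

\section{Conclusion}\label{con}

Under a latency constraint, multi-weights can do what a single weight cannot. For linear nodes, designed cooperative layers with diagonal inner matrices give every rate at every latency. With identity inner matrices, this holds exactly when the number of distinct eigenvalues is below $N$, or at most $N$ under pinning control. For the Lipschitz class in dimension at least two, with identity inner matrices and signed weights, the exact condition is $L\tau<\varkappa$.

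The linear constructions use exact knowledge of $A$, and they control only the asymptotic rate. We have not estimated the number of layers, the weights, the largest delay or the transient. Other open questions are the best constant in Theorem \ref{lip} for cooperative networks, and whether Theorem \ref{count}(i) can be achieved with symmetric layers.

\end{document}
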